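# The Sampling Number of Confidence Intervals for Maximin Effects: A Sharp Threshold and a Computational Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sampling approach of Guo (2020) builds a confidence interval for a maximin effect over $L$ groups by perturbing an estimated $L\times L$ matrix $M$ times and taking a union of intervals. Its theory asks for $M$ exponential in $L^2$, while practice uses $M=500$. We determine the order of $M$ that is needed, for fixed $L\ge3$ and root-$n$ initial estimators. The worst-case threshold is $\lambda^{-\lfloor (L-1)/2\rfloor/2}$, where $\lambda$ is the sum of the smallest eigenvalue, the ridge penalty and $n^{-1/2}$, capped at one. Well above the threshold the interval has at least nominal asymptotic coverage. Well below it, coverage tends to zero along a sequence of models. With no eigenvalue condition and no penalty the threshold is $n^{\lfloor (L-1)/2\rfloor/4}$, so every fixed $M$ fails already for three groups.

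We then let $L$ grow as a small power of $n$ in a Gaussian model. On a class of well-conditioned contrasts an honest interval attains length $n^{-1/2+\nu}$, but no polynomial-time honest interval attains $n^{-1/4-\nu}$ throughout the class unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Finally, for the unpenalized effect, we give a sample-splitting procedure that samples convex sets instead of points. Its loss of coverage is about $1/(M+1)$ plus a univariate normal approximation error, for every $L$ and $\lambda$.

KEYWORDS: Maximin effect; sampling approach; honest confidence interval; Tukey depth; computational lower bound.

## 1 Introduction

When one regression is run in several populations, the fitted effects seldom agree, and one wants a summary that predicts acceptably in all of them. Consider $L$ independent linear models

$$Y^{(l)}=X^{(l)}b^{(l)}+\epsilon^{(l)},\qquad 1\le l\le L, \tag{1}$$

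with $b^{(l)}\in\mathbb R^p$ and sample sizes of order $n$. Let $\Sigma^{\mathcal Q}$ be the second moment matrix of the covariates in a target population. Put $B=(b^{(1)},\dots,b^{(L)})$ and $\Gamma=B^\top\Sigma^{\mathcal Q}B$. The maximin effect of Meinshausen and Bühlmann (2015), in the covariate shift and ridge-type form of Guo (2020), is

$$\beta^*=B\gamma^*,\qquad \gamma^*\in\arg\min_{\gamma\in\Delta^L}\gamma^\top(\Gamma+\delta I)\gamma. \tag{2}$$

Here $\Delta^L$ is the probability simplex and $\delta\ge0$ is a penalty. The goal is a confidence interval (CI) for a contrast $\theta=x^\top\beta^*$.

Estimators of $\gamma^*$ can be far from normal when a weight is near zero or $\Gamma$ is nearly singular. Guo (2020) addressed this by sampling. One perturbs an estimate of $\Gamma$ at random $M$ times, solves (2) for each perturbation, builds an interval as if the resulting weights were correct, and takes the union. The device has since been used for invalid instruments (Guo, 2023), robust classification (Guo et al., 2025) and double machine learning (Zheng et al., 2025).

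The proof of validity waits for one perturbation to cancel almost the entire estimation error. Theorem 4 of Guo (2020) therefore requires

$$M\gg \log n\cdot\min\{1,\lambda_{\min}(\Gamma)+\delta\}^{-L(L+1)/2}, \tag{3}$$

and it does not apply when $\Gamma+\delta I$ is singular. The default in practice is $M=500$. We ask how many samples the method really needs, and whether another procedure could do the same job cheaply.

### 1.1 Our results and contribution

Let $k$ be the number of nonzero entries of $\gamma^*$, and define

$$\lambda=\min\{1,\ \lambda_{\min}(\Gamma)+\delta+n^{-1/2}\},\qquad \kappa=\min\Big\{k-1,\ \Big\lfloor\frac{L-1}{2}\Big\rfloor\Big\}. \tag{4}$$

For fixed $L\ge3$ and root-$n$ initial estimators, we show that the worst-case sampling number has order exactly $\lambda^{-\kappa/2}$. The table compares this with (3) when $k$ is unrestricted.

| $L$ | Power of $\lambda$ in (3), for $\lambda\gg n^{-1/2}$ | Sharp threshold | Threshold for unrestricted $\Gamma$ and $\delta=0$ |
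|---|---|---|---|
| 3 | $\lambda^{-6}$ | $\lambda^{-1/2}$ | $n^{1/4}$ |
| 5 | $\lambda^{-15}$ | $\lambda^{-1}$ | $n^{1/2}$ |
| 9 | $\lambda^{-45}$ | $\lambda^{-2}$ | $n$ |

The upper bound rests on a geometric fact about quadratic programs on the simplex. A sampled weight vector falls in any given halfspace containing $\gamma^*$ with probability at least of order $\lambda^{\kappa/2}$, even if $\Gamma$ is singular. With enough samples, $\gamma^*$ then lies exactly in their convex hull, although no sampled matrix need be close to $\Gamma$. The exponent involves half of $L-1$ because each unfavourable direction uses two groups. One makes the objective nearly flat, and the other puts a kink in the contrast.

The paper makes three contributions.

1. We find the sharp threshold for the sampling number (Theorems 1 and 2). With no penalty and fixed $M$, the coverage can tend to zero for $L=3$.
2. We prove a computational barrier in a Gaussian model with many groups (Theorem 3). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time honest CI is longer than necessary by a factor of nearly $n^{1/4}$ at some models.
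3. For $\delta=0$, we give a sampling procedure whose Monte Carlo loss of coverage is below $0.02$ when $M=50$, regardless of $L$ and $\lambda$ (Theorem 4).

### 1.2 Existing literature

The closest work is Guo (2020), whose procedure we analyze without modification. Our lower bound is consistent with its theorems, which assume (3). Rothenhäusler et al. (2016) treat the case where the estimator is asymptotically normal. Zheng et al. (2025) obtain a dimension-free bound on the number of perturbations, assuming that the oracle estimate is not in the tails of the perturbed estimates. For maximin effects, Theorems 1 and 2 determine how far into the tails the truth can lie.

The link between coverage of a convex hull and the probability of falling on either side of the truth underlies the HulC of Kuchibhotla et al. (2024). We use a theorem of Hayakawa et al. (2023) relating convex hulls to Tukey depth. Our depth bound uses the support reduction from the proof of Carathéodory's theorem.

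Statistical lower bounds from worst-case complexity assumptions appear in Zhang et al. (2014). Diakonikolas et al. (2026) prove statistical query lower bounds for adaptive robust confidence sets. Li et al. (2026) show that computing the Lipschitz constant of a parametric quadratic program is APX-hard. Theorem 3 concerns CIs and gives a gap that is polynomial in $n$. Its reduction encodes satisfiability by rectifiers, as is done in neural network verification (Katz et al., 2017). Its benchmark interval inverts optimality conditions, following Hsieh et al. (2022) and Canen and Song (2025).

Section 6 combines sampling with two known ideas. These are comparison with an independent pilot solution (Takatsu and Kuchibhotla, 2025) and the rank argument of Monte Carlo tests (Barnard, 1963).

**Paper Organization.** Section 2 reviews the procedure, and Section 3 describes the obstacle with three groups. Section 4 gives the threshold, Section 5 the computational barrier and Section 6 the new procedure. Section 7 concludes. Proofs are in Appendix A.

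**Notations.** We write $[L]=\{1,\dots,L\}$, $\mathbf 1_S$ for the indicator vector of $S$, and $\mathbf 1=\mathbf 1_{[L]}$. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the spectral, Frobenius and entrywise maximum norms. A symmetric matrix $H$ has positive and negative parts $H_+$ and $H_-$, with $H=H_+-H_-$, and $\mathrm{vecl}(H)$ lists its lower triangle. The symbol $\mathbf P_*$ denotes probability conditional on the data. We write $\Phi$ for the standard normal distribution function and $z=\Phi^{-1}(1-\alpha/2)$.

## 2 The Sampling Confidence Interval

Throughout, $\|x\|_2=1$ and $\delta\in[0,1]$. Put $G=\Gamma+\delta I$ and $\psi=B^\top x$, so that $\theta=\psi^\top\gamma^*$. If the minimizer in (2) is not unique, fix any one. We often use the optimality condition for a positive semidefinite matrix $H$:

$$\gamma \text{ minimizes } \gamma^\top H\gamma \text{ on }\Delta^L\iff (H\gamma)_l=\min_{j}(H\gamma)_j\ \text{ for all } l\in\mathrm{supp}(\gamma). \tag{5}$$

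The procedure starts from estimators $\widehat\Gamma$ and $\widehat\psi$, and from variance estimates $\widehat v_l$ for $\widehat\psi_l$. Given the data, it draws independent symmetric matrices $\Xi^{[m]}$ with $\mathrm{vecl}(\Xi^{[m]})\sim\mathcal N(0,W)$. In Guo (2020), $W$ is the estimated covariance of $\mathrm{vecl}(\widehat\Gamma)$ plus a multiple of $I/n$. For $1\le m\le M$, set

$$\widehat\Gamma^{[m]}=\widehat\Gamma-\Xi^{[m]},\qquad \widehat\gamma^{[m]}\in\arg\min_{\gamma\in\Delta^L}\gamma^\top\big(\widehat\Gamma^{[m]}_++\delta I\big)\gamma,$$

with ties broken by any measurable rule. Let $\widehat{\mathrm{se}}(\gamma)=(\sum_l\gamma_l^2\widehat v_l)^{1/2}$. Let $I(\gamma,q)$ be the interval with centre $\widehat\psi^\top\gamma$ and half-width $q\,\widehat{\mathrm{se}}(\gamma)$. The sampling CI and the oracle interval are

$$\mathrm{CI}=\bigcup_{m=1}^M I\big(\widehat\gamma^{[m]},1.01z\big),\qquad I^*=I(\gamma^*,z). \tag{6}$$

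For $K\ge3$ put $r_n=K\sqrt{\log(eL)/n}$. Let $\mathcal E_K$ be the event that

$$\|\widehat\Gamma-\Gamma\|_\infty\le r_n,\qquad \|\widehat\psi-\psi\|_\infty\le r_n,\qquad \lambda_{\min}(W)\ge\frac1{Kn},\qquad \max_iW_{ii}\le\frac Kn,$$

and $1/(Kn)\le\widehat v_l\le K/n$ for all $l$. We use two conditions.

**(B1)** $\Sigma^{\mathcal Q}\succeq I/K$ and $\max_l\Gamma_{ll}\le K$.

**(B2)** Along the sequence of models considered, $\lim_{K\to\infty}\liminf_n\mathbf P(\mathcal E_K)=1$ and $\liminf_n\mathbf P(\theta\in I^*)\ge1-\alpha$.

Condition (B2) says that the initial estimators are root-$n$ accurate and that the oracle interval is valid. It holds for least squares with Gaussian data and fixed $p$ and $L$.

In high dimensions, Guo (2020) establishes (B2) for debiased Lasso estimators; see Theorem 2, Proposition 3, Lemma 4 and displays (93) and (98) there. The assumptions are fixed $L$, Gaussian errors, well-conditioned sub-Gaussian designs, and bounded $s$-sparse vectors $b^{(l)}$ with $s\log p=o(\sqrt n)$. The number of unlabelled target observations must be at least of order $\max\{n,p\}$. The dimension $p$ enters our coverage results only through (B2).

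## 3 Challenge: A Flat Direction That Meets a Kink

The following informal example is made rigorous in Theorem 2. Let $\Sigma^{\mathcal Q}=I$, $\delta=0$, $n^{-1/4}\lesssim\varepsilon\ll1$ and

$$b^{(1)}=(1,-\varepsilon,0)^\top,\quad b^{(2)}=(1,\varepsilon,0)^\top,\quad b^{(3)}=(1,-1,1)^\top,\quad x\propto(0,1,-3)^\top.$$

Then $\beta^*=(1,0,0)^\top$ and $\theta=0$. The first two groups are similar. The third has zero weight but is on the verge of becoming active.

Write $B\widehat\gamma^{[m]}=(1,y,w)^\top$. A perturbation of size $n^{-1/2}$ moves $y$ by about $n^{-1/2}/\varepsilon$. If $y<0$, the third group stays inactive and $y-3w=y$. If $y>0$, it enters with weight $w\approx y$, and $y-3w\approx-2y$.

In both cases the sampled centre lies below $\theta$ by order $n^{-1/2}/\varepsilon$, while the half-width has order $n^{-1/2}$. Only a fraction of order $\varepsilon$ of the sampled intervals reach $\theta$. With $2\kappa+1$ groups the same thing can happen in $\kappa$ directions at once, and the fraction drops to $\varepsilon^\kappa$. The next section shows that no configuration is worse.

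## 4 The Sampling Number

### 4.1 Sampling accuracy

**Theorem 1.** *Suppose that (B1) holds. There is $c_0=c_0(K,L)>0$ such that the following hold on $\mathcal E_K$, with $\lambda$ and $\kappa$ as in (4).*

*(a) For every $a\in\mathbb R^L$,*
$$\mathbf P_*\big(a^\top\widehat\gamma^{[1]}\ge a^\top\gamma^*\big)\ge c_0\lambda^{\kappa/2}.$$

*(b) If $L\ge3$, then for every $\tau\in(0,1]$,*
$$\mathbf P_*\Big(|\psi^\top(\widehat\gamma^{[1]}-\gamma^*)|\le\frac{\tau}{\sqrt n},\ \ \|\widehat\gamma^{[1]}-\gamma^*\|_2\le\tau\Big)\ge c_0\tau^k\lambda^{\kappa/2}.$$

*If $\lambda_{\min}(\Gamma)\ge120Lr_n$, one can take $c_0=(eL)^{-Ck^2}$ with $C=C(K)$.*

Part (a) bounds the Tukey depth of $\gamma^*$ under the sampling distribution. It needs no lower bound on the nonzero weights and no margin for the inactive groups.

**Corollary 1.** *Suppose that (B1) holds. The following hold on $\mathcal E_K$.*

*(a) With $M_0=\lceil3L/(c_0\lambda^{\kappa/2})\rceil$,*
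$$\mathbf P_*\big(\gamma^*\notin\mathrm{conv}\{\widehat\gamma^{[1]},\dots,\widehat\gamma^{[M]}\}\big)\le2^{-\lfloor M/M_0\rfloor}.$$

*(b) If $L\ge3$, then for some $c_1=c_1(K,L,\alpha)>0$,*
$$\mathbf P_*(I^*\not\subset\mathrm{CI})\le\exp(-c_1M\lambda^{\kappa/2}).$$
*If also $\lambda_{\min}(\Gamma)\ge120Lr_n$, one can take $c_1=(eL)^{-Ck^2}$ with $C=C(K,\alpha)$.*

The upper endpoint of $I(\gamma,z)$ is convex in $\gamma$ and the lower endpoint is concave. So when $\gamma^*$ lies in the convex hull of the sampled weights, the convex hull of $\mathrm{CI}$ contains $I^*$ for all loadings $x$ at once. For $L=2$ we have $\kappa=0$, and the number of samples needed for this does not depend on $n$ or $\lambda$.

Part (b) also identifies settings where a moderate $M$ is justified. If $k$ is bounded, $\lambda_{\min}(\Gamma)$ is bounded below and $n\gg L^2\log L$, then polynomially many samples in $L$ suffice on $\mathcal E_K$.

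### 4.2 A matching lower bound

**Theorem 2.** *Fix $L\ge3$ and an integer $1\le\kappa\le(L-1)/2$, and let $p\ge L$. There is $\bar\lambda=\bar\lambda(L)>0$ with the following property. Whenever $\max\{\delta,n^{-1/2}\}\le\lambda_0\le\bar\lambda$, there are a matrix $B$ and a unit vector $x$ such that, with $\Sigma^{\mathcal Q}=I$,*

$$\|b^{(l)}\|_0\le L,\qquad\|b^{(l)}\|_2^2\le3,\qquad\lambda_{\min}(\Gamma)\ge\lambda_0,\qquad k=\kappa+1.$$

*For this model, all $K\ge3$ and all $q\ge1$, on $\mathcal E_K$,*

$$\mathbf P_*\big(\sup I(\widehat\gamma^{[1]},q)\ge\theta\big)\le C(K,L)\,(q^2\lambda_0)^{\kappa/2}.$$

The bound is one-sided, so filling the gaps in the union does not help. Neither does discarding some samples, or inflating the standard errors by a constant factor.

**Corollary 2 (Sharp threshold).** *Fix $L\ge3$ and $2\le k_0\le L$, and put $\kappa_0=\min\{k_0-1,\lfloor(L-1)/2\rfloor\}$. Let $\max\{\delta,n^{-1/2}\}\le\lambda_n\le1$, where $\delta$ and $M$ may depend on $n$. Consider sequences of models that satisfy (B1) for a fixed $K$ and have $k\le k_0$ and $\lambda\ge\lambda_n$.*

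*(a) If $M\lambda_n^{\kappa_0/2}\to\infty$, then $\liminf_n\mathbf P(\theta\in\mathrm{CI})\ge1-\alpha$ along every such sequence for which (B2) holds.*

*(b) If $M\lambda_n^{\kappa_0/2}\to0$, there is such a sequence, with $\Sigma^{\mathcal Q}=I$ and $L$-sparse regression vectors, along which $\mathbf P(\theta\in\mathrm{conv}\,\mathrm{CI})\to0$ for all initial estimators satisfying (B2).*

Taking $\delta=0$, $\lambda_n=n^{-1/2}$ and $k_0=L$ removes the restrictions on $k$ and $\lambda$. The threshold is then $n^{\lfloor(L-1)/2\rfloor/4}$. A penalty $\delta\ge n^{-1/2}$ lowers it to $\delta^{-\lfloor(L-1)/2\rfloor/2}$, which quantifies the computational benefit of the ridge-type effect.

## 5 A Computational Barrier for Honest Intervals

In this section $\delta=0$. Call $\gamma\in\Delta^L$ *$\eta$-balanced* if $(\Gamma\gamma)_l\le\min_j(\Gamma\gamma)_j+\eta$ for every $l\in\mathrm{supp}(\gamma)$. Such weights charge only groups in which the explained variance of $B\gamma$ is within $2\eta$ of the worst. Define the condition number of the contrast as

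$$A(B,x)=\sup\big\{|\psi^\top\gamma-\theta|/\eta:\ \eta>0,\ \gamma\text{ is }\eta\text{-balanced}\big\}.$$

This number can be small even when $\Gamma$ is singular, and the sampling CI adapts to it automatically. Indeed $\|\widehat\Gamma^{[m]}_+-\Gamma\|_2\le2\|\widehat\Gamma^{[m]}-\Gamma\|_2$, so by (5) the vector $\widehat\gamma^{[m]}$ is $4\|\widehat\Gamma^{[m]}-\Gamma\|_2$-balanced. On $\mathcal E_K$ the diameter of $\mathrm{CI}$ is therefore

$$O_{\mathbf P}\Big((1+A(B,x))\,L\sqrt{\log(eLM)/n}\Big).$$

We show that adaptation of this kind is expensive for every honest procedure.

Consider the *Gaussian model*. This is (1) with $p=L$, $n\ge L^2$ observations per group, independent standard normal covariates and errors, $\Sigma^{\mathcal Q}=I$ and $\max_l\|b^{(l)}\|_2\le3$. The target $\theta$ is the last coordinate of $\beta^*$. An interval is *honest* if its coverage is at least $0.95$ for every such $B$. Running times refer to randomized algorithms that read the data to polynomially many bits.

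**Theorem 3.** *In the Gaussian model the following hold, with an absolute constant $C$.*

*(a) There is an honest interval, computed from at most $2^{L+1}$ linear programs, whose length is at most $C(1+A(B,x))L/\sqrt n$ with probability at least $0.95$ for every $B$. There is also an honest interval, computed from one convex quadratic program, of length at most $C\sqrt L\,n^{-1/4}$.*

*(b) Suppose that an honest interval is computable in time $\mathcal T(L,n)$. Suppose that, whenever $A(B,x)\le2L$, its length is less than $n^{-1/4}/(8L^2)$ with probability at least $2/3$. Then satisfiability of 3-CNF formulas with $N\ge3$ variables and $L-5N-3$ clauses, each on three distinct variables, can be decided with bounded error in time $\mathcal T(L,n)+\mathrm{poly}(L,n)$.*

To see the gap, fix $\nu\in(0,1/8)$ and take $n=\lceil L^{3/\nu}\rceil$ with $L$ large. On the class $\{A(B,x)\le2L\}$, the first interval in (a) has length at most $n^{-1/2+\nu}$. By (b), no polynomial-time honest interval attains $n^{-1/4-\nu}$ throughout this class unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The second interval in (a) shows that the exponent $1/4$ is sharp.

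Under the randomized exponential time hypothesis, with the sparsification lemma of Impagliazzo et al. (2001), the same conclusion holds for running time $2^{o(L)}$. The cost of adaptation is then $2^{\Theta(L)}$.

## 6 Sampling Convex Sets

If one asks only for adaptation to $\lambda$, a bounded number of samples is enough. Let $\delta=0$ and $W\succ0$. Let $\widetilde\Gamma$ be an estimator computed from an independent part of the data, and let $\widetilde\gamma$ minimize $\gamma^\top\widetilde\Gamma_+\gamma$ on $\Delta^L$. Replace the $m$-th sampled weight vector by the convex set

$$\mathcal C^{[m]}=\Big\{\gamma\in\Delta^L:\ (\gamma-\widetilde\gamma)^\top\widehat\Gamma^{[m]}_+(\gamma-\widetilde\gamma)+\widetilde\gamma^\top\widehat\Gamma^{[m]}(\gamma-\widetilde\gamma)\le2\|\widehat\Gamma^{[m]}_-\|_2\Big\}.$$

Let $\mathrm{CI}^{\rm set}$ be the smallest interval containing $\widehat\psi^\top\gamma\pm z\sum_l\gamma_l\widehat v_l^{1/2}$ for all $\gamma\in\bigcup_m\mathcal C^{[m]}$. Its endpoints are found by $2M$ convex programs.

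For nonzero $a,d\in\mathbb R^L$, let $s(a,d)$ be the conditional standard deviation of $a^\top\Xi^{[1]}d$. Define the univariate approximation error

$$\zeta_n=\sup_{a,d}\ \sup_{u\ge1}\Big[\mathbf P\big(a^\top(\widehat\Gamma-\Gamma)d>u\,s(a,d)\big)-(1-\Phi(u))\Big]_+ .$$

Suppose that $\mathrm{vecl}(\widehat\Gamma-\Gamma)$ is conditionally centred Gaussian up to an error of norm $o_{\mathbf P}(n^{-1/2})$. If, with probability tending to one, $W$ dominates both its covariance and $I/n$, then $\zeta_n\to0$. For fixed $L$ this is the situation in Theorem 2 and Lemma 4 of Guo (2020).

**Theorem 4.** *For all $L\ge2$ and $M\ge1$,*

$$\mathbf P(\theta\in\mathrm{CI}^{\rm set})\ge\mathbf P(\theta\in I^*)-\frac1{M+1}-\Phi(1)^M-\zeta_n .$$

*Let $\bar e$ be the largest spectral norm among $\widetilde\Gamma-\Gamma$ and $\widehat\Gamma^{[m]}-\Gamma$, $1\le m\le M$. Under (B1), on $\mathcal E_K$, the length of $\mathrm{CI}^{\rm set}$ is at most*

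$$\frac{6\sqrt K\,\bar e}{\sqrt{\max\{\lambda_{\min}(\Gamma),\bar e\}}}+2r_n+2z\sqrt{K/n}.$$

For $M=50$, the two terms involving $M$ add up to less than $0.02$. For fixed $L$ and $M$ and root-$n$ estimators, the length is $O_{\mathbf P}((n\lambda)^{-1/2})$. This is the parametric rate when $\lambda_{\min}(\Gamma)$ is bounded below, and it is always $O_{\mathbf P}(n^{-1/4})$.

## 7 Conclusion and Discussions

The sampling CI needs far fewer samples than its original analysis asks for. Without a penalty or an eigenvalue condition, however, it needs a number that grows with $n$ as soon as there are three groups. It adapts to the conditioning of the contrast, and under standard complexity assumptions no honest procedure can do so cheaply for many groups. Sampling convex sets gives a weaker length guarantee with a bounded number of samples.

The threshold is sharp in $n$ and $\lambda$ for fixed $L$. We have not shown that the factor $(eL)^{Ck^2}$ is optimal. For growing $L$, the probability of $\mathcal E_K$ and the error $\zeta_n$ must be controlled for the estimator in use. Theorems 2 and 3 are worst-case statements and do not say how often such configurations arise in applications.

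## A Proofs

### A.1 A volume bound

Let $T=\mathrm{supp}(\gamma^*)$, so that $|T|=k$. Let $H$ be symmetric with $\mu I\preceq H\preceq\Lambda I$ and $\mu>0$. Say that $g\in\mathbb R^L$ *reaches* $\gamma\in\Delta^L$ if $\mathrm{supp}(\gamma)\subset T$ and

$$H(\gamma-\gamma^*)+g=s\mathbf 1+w \tag{7}$$

for some $s\in\mathbb R$ and some $w\ge0$ that vanishes on $\mathrm{supp}(\gamma)$.

**Lemma 1.** *Let $\rho>0$, and consider either of the following properties of $\gamma$.*

*(a) $a^\top\gamma\ge a^\top\gamma^*$, for a given vector $a$.*

*(b) $|\psi^\top(\gamma-\gamma^*)|\le k\rho$ and $\|\gamma-\gamma^*\|_2\le k\rho/\mu$. In this case assume $L\ge3$ and $\psi\psi^\top\preceq\Lambda H$.*

*There is a compact set $\mathcal H\subset\mathbb R^T$ of volume at least*
$$\tfrac12(\rho/k)^k(3\Lambda/\mu)^{-\kappa/2}$$
*such that each $h\in\mathcal H$ is the restriction to $T$ of a vector $g$ that satisfies $\|g\|_\infty\le3k\rho$ and reaches some $\gamma$ with the property.*

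*Proof.* For nonempty $S\subset[L]$, let $V_S$ be the space of vectors supported on $S$ with zero sum, and let $\Pi_S$ be the orthogonal projection onto it. To each nonempty $S\subset T$ attach a set $R\supset S$ and a linear form $f$ as follows.

- In case (a), take $R=[L]$ and $f(d)=a^\top d$. Read $\psi$ as zero in the rest of this proof.
- In case (b) with $S=[L]$, take $R=[L]$ and $f=0$.
- In case (b) with $S\ne[L]$, pick $l_0\notin S$. Take $R=[L]\setminus\{l_0\}$ and $f(d)=(Hd)_{l_0}-|R|^{-1}\sum_{l\in R}(Hd)_l$.

Define the convex set

$$D_S=\{d\in V_S:\ \|\Pi_RHd\|_2^2+(\psi^\top d)^2\le\rho^2,\ f(d)\ge0\}.$$

In all three situations, each $d\in D_S$ satisfies

$$Hd-\Pi_RHd=s\mathbf 1+w\quad\text{for some } s\in\mathbb R \text{ and } w\ge0 \text{ with } w_S=0. \tag{8}$$

Here $w=0$ if $R=[L]$, and otherwise $w$ has the single entry $f(d)$ at $l_0$. Also $\mu\|d\|_2^2\le d^\top\Pi_RHd\le\rho\|d\|_2$, so $\|d\|_2\le\rho/\mu$.

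*Step 1: reduce the support.* Start from $\gamma=\gamma^*$, and let $S$ denote the current support. If $\gamma+D_S\not\subset\Delta^L$, some $d\in D_S$ makes a coordinate negative. Shrink $d$ until $\gamma+d$ lies in $\Delta^L$ and has smaller support, and move to that point.

After at most $k-1$ moves we obtain $\bar\gamma$, with support $S$, such that $\bar\gamma+D_S\subset\Delta^L$. Let $\bar g$ be the sum of the vectors $-\Pi_RHd$ over these moves, each with its own $R$.

For $d\in D_S$, $s\in[0,\rho]$ and $u\in[0,\rho]^{T\setminus S}$, extended by zeros, put

$$g=\bar g-\Pi_RHd+s\mathbf 1+u.$$

Then $\|g\|_\infty\le(k+2)\rho\le3k\rho$. The supports in the reduction are nested, so summing (8) shows that $g$ reaches $\bar\gamma+d$. This point differs from $\gamma^*$ by at most $k$ vectors taken from sets of the form $D_{S'}$. It therefore has the required property. Let $\mathcal H$ be the set of restrictions $g_T$.

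*Step 2: compute the volume.* Put $j=|S|-1$, and let $H_S$ be the restriction of $\Pi_SH$ to $V_S$. In the decomposition $\mathbb R^T=V_S\oplus\mathbb R\mathbf 1_S\oplus\mathbb R^{T\setminus S}$, the affine map $(d,s,u)\mapsto g_T$ is block triangular. Its Jacobian has absolute value $\sqrt{|S|}\det H_S$. Hence

$$\mathrm{vol}(\mathcal H)\ge\rho^{k-j}\,\mathrm{vol}(H_SD_S),$$

where a zero-dimensional volume equals one.

Define $\Psi d=((\Pi_R-\Pi_S)Hd,\ \psi^\top d)$ on $V_S$. By symmetry, $H_SD_S$ has at least half the volume of the ellipsoid

$$\{y\in V_S:\ \|y\|_2^2+\|\Psi H_S^{-1}y\|_2^2\le\rho^2\}. \tag{9}$$

In the first and third situations above, the rank of $\Psi$ is at most $\min\{j,L-1-j\}\le\kappa$. In the second it is at most one, and $\kappa\ge1$ because $k=L\ge3$. Moreover,

$$\|\Psi d\|_2^2\le2\Lambda\,d^\top Hd\le(2\Lambda/\mu)\|H_Sd\|_2^2.$$

So all but at most $\kappa$ semi-axes of (9) equal $\rho$, and the others are at least $\rho(3\Lambda/\mu)^{-1/2}$. The unit ball in dimension $j<k$ has volume at least $k^{-k}$, and the bound follows. ∎

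### A.2 Proof of Theorem 1

Condition on data in $\mathcal E_K$. For part (a) take $\tau=1$. Put $E=\widehat\Gamma^{[1]}-\Gamma$ and $t=4r_n$. A Gaussian union bound gives $\mathbf P_*(\|E\|_\infty\le t)\ge3/4$.

Let $\mathcal G$ be the Borel set of matrices $E$ for which $\Gamma+E\succ0$ and the resulting weight vector satisfies the event in the theorem. We show that every typical $E$ has many small translates in $\mathcal G$.

*Step 1: secure positive definiteness.* If $\lambda_{\min}(\Gamma)\ge30Lt$, put $F=0$. Otherwise put

$$F=60Lt\,(P^\top P+\mathbf 1\mathbf 1^\top),\qquad P=I-\gamma^*\mathbf 1^\top.$$

Since $v=Pv+(\mathbf 1^\top v)\gamma^*$ for every $v$, this matrix satisfies $F\succeq30Lt\,I$. In both cases $F\gamma^*$ is a multiple of $\mathbf 1$, and $\Gamma+F\succeq30Lt\,I$.

*Step 2: recentre at $\gamma^*$.* For $h\in\mathbb R^T$, extended by zeros, let $J(h)=h\mathbf 1_T^\top+\mathbf 1_Th^\top$. If $\gamma\in\Delta^L$ is supported on $T$, then

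$$J(h)\gamma=h+(h^\top\gamma)\mathbf 1_T.$$

Fix $E$ with $\|E\|_\infty\le t$, and put

$$y=-3t\mathbf 1_T-(E\gamma^*)_T,\qquad h_0=y-\tfrac12(y^\top\gamma^*)\mathbf 1_T,\qquad H=G+F+E+J(h_0).$$

Then $J(h_0)\gamma^*=y$ and $\|h_0\|_\infty\le6t$. The vector $(E+J(h_0))\gamma^*$ equals $-3t$ on $T$ and is at least $-t$ elsewhere. By (5) for $G$, the vector $H\gamma^*$ has a constant value $m_0$ on $T$ and is at least $m_0+2t$ off $T$.

If $\|h\|_\infty\le t$, then $\|E+J(h_0+h)\|_2\le15Lt$. Therefore

$$\tfrac12(\Gamma+F)\preceq\Gamma+F+E+J(h_0+h)\preceq\tfrac32(\Gamma+F). \tag{10}$$

It follows that $\mu I\preceq H\preceq\Lambda I$ with $\mu=\lambda/4$ and $\Lambda=3KL+2\|F\|_2$. By (B1), $\psi\psi^\top\preceq K\Gamma\preceq\Lambda H$.

*Step 3: apply Lemma 1.* Take $\rho=\tau/(4k\sqrt n)$. Then $3k\rho\le t$, $k\rho\le\tau/\sqrt n$ and $k\rho/\mu\le\tau$.

Let $h=g_T\in\mathcal H$, and let $\gamma$ be the point reached by $g$. By (7), the $l$-th entry of $(H+J(h))\gamma$ equals $m_0+s+h^\top\gamma+w_l$ for $l\in T$. For $l\notin T$ it is at least

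$$m_0+2t+s-g_l\ge m_0+s+h^\top\gamma.$$

By (5), $\gamma$ is the minimizer for $H+J(h)$. By (10), this minimizer is unique and taking the positive part has no effect. Thus $E+F+J(h_0+h)\in\mathcal G$.

Write $Z_h=F+J(h)$. We have shown that, whenever $\|E\|_\infty\le t$,

$$\mathrm{vol}\{h\in[-7t,7t]^T:\ E+Z_h\in\mathcal G\}\ge\tfrac12(\rho/k)^k(12\Lambda/\lambda)^{-\kappa/2}. \tag{11}$$

*Step 4: average over translations.* Let $\phi$ be the conditional density of $\mathrm{vecl}(E)$. The vectors $W^{-1/2}\mathrm{vecl}(Z_h)$ span a space of dimension at most $k+1$. Let $\chi$ be the norm of the projection of $W^{-1/2}\mathrm{vecl}(\Xi^{[1]})$ onto this space. By Markov's inequality, the set

$$\mathcal A=\{\|E\|_\infty\le t,\ \chi^2\le4(k+1)\}$$

has probability at least $1/2$. For $E\in\mathcal A$ and $h\in[-7t,7t]^T$, the Gaussian likelihood ratio satisfies

$$\frac{\phi(E+Z_h)}{\phi(E)}\ge\exp\big\{-\chi^2/2-Kn\|Z_h\|_F^2\big\}\ge\pi_0,$$

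where $\pi_0=\exp\{-2(k+1)-Kn(\|F\|_F+14kt)^2\}$. Translation invariance, Fubini's theorem and (11) give

$$(14t)^k\,\mathbf P_*(\mathcal G)=\int_{[-7t,7t]^T}\!\int\phi(E+Z_h)\,\mathbf 1\{E+Z_h\in\mathcal G\}\,dE\,dh\ge\frac{\pi_0}4\Big(\frac\rho k\Big)^k\Big(\frac{\lambda}{12\Lambda}\Big)^{\kappa/2}.$$

Now $nt^2=16K^2\log(eL)$, and $\|F\|_F/t$ is bounded in terms of $L$. Hence $\pi_0^{-1}$, $\Lambda$ and $\tau t/\rho$ are bounded in terms of $K$ and $L$. This proves the bound with $c_0=c_0(K,L)$.

If $\lambda_{\min}(\Gamma)\ge120Lr_n$, then $F=0$, $\Lambda=3KL$ and $\pi_0\ge(eL)^{-Ck^2}$. Since $\tau t/\rho=16kK\sqrt{\log(eL)}$, the last claim follows. ∎

### A.3 Proof of Theorem 2

Write $\sigma=n^{-1/2}$. Constants $C$ depend only on $K$ and $L$. Those in Step 1 depend only on $L$.

*Step 1: the model.* Index the groups by $0,\dots,L-1$, and let $0<\varepsilon\le L^{-1/2}$. With $\mathbf e_i$ denoting coordinate vectors, define $u_l\in\mathbb R^\kappa\times\mathbb R^{L-1-\kappa}$ by

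$$u_0=(-\varepsilon\mathbf 1,0),\qquad u_i=(\varepsilon\mathbf e_i,0),\qquad u_{\kappa+i}=(-\mathbf e_i,\mathbf e_i)\qquad(1\le i\le\kappa),$$

and $u_{\kappa+i}=(0,\mathbf e_i)$ for $\kappa<i\le L-1-\kappa$. Let $B_0$ be the $L\times L$ matrix with columns $(1,u_l)$. For $d\in\mathbb R^L$ we have $B_0d=(\mathbf 1^\top d,y,w)$, where

$$w_i=d_{\kappa+i},\qquad y_i=\varepsilon(d_i-d_0)-w_i. \tag{12}$$

Solving for $d$ gives $\|d\|_2\le C\|B_0d\|_2/\varepsilon$.

Take $\varepsilon^2=C_1\lambda_0$, with $C_1=C_1(L)\ge1$ so large that $G=B_0^\top B_0\succeq2\lambda_0I$. This is possible when $\lambda_0\le\bar\lambda=1/(C_1L)$. Note that $\sigma\le\varepsilon^2$.

Put $\Gamma=G-\delta I\succeq G/2$, and let $B$ be $\Gamma^{1/2}$ padded with zero rows. The uniform weights $\gamma^*$ on $\{0,\dots,\kappa\}$ satisfy $B_0\gamma^*=(1,0,0)$ and $G\gamma^*=\mathbf 1$, so they solve (2). The listed properties of the model follow.

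Let $x_0=(0,\mathbf 1,-3\cdot\mathbf 1)$, with blocks of sizes $1$, $\kappa$ and $L-1-\kappa$. The vector $\Gamma^{-1/2}B_0^\top x_0$ has norm between $\|x_0\|_2$ and $\sqrt2\|x_0\|_2$. Let $x$ be its normalization, padded with zeros. Then $\psi$ equals $B_0^\top x_0$ divided by this norm, and $\theta=0$.

*Step 2: an interval that reaches $\theta$ has nearly correct weights.* Put

$$\gamma=\widehat\gamma^{[1]},\qquad E=\widehat\Gamma^{[1]}-\Gamma,\qquad e_1=\|E\|_2,\qquad \xi=1+e_1/\sigma.$$

Write $B_0\gamma=(1,v)$ with $v=(y,w)$, and note that $w\ge0$. The vector $\gamma$ is a minimizer for $G+E'$, where $E'=E+\widehat\Gamma^{[1]}_-$ and $\|E'\|_2\le2e_1$.

We have $(G\gamma)_l=1+u_l^\top v$ and $\gamma^\top G\gamma\ge1$. So (5) gives $u_l^\top v\ge-4e_1$ for all $l$. In particular $w_i\ge y_i-4e_1$ for $i\le\kappa$. Considering the two signs of $y_i$, we get $y_i-3w_i\le-|y_i|-w_i+8e_1$. Therefore

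$$x_0^\top B_0\gamma\le-\|v\|_1+8\kappa e_1.$$

Suppose that $\sup I(\gamma,q)\ge0$. On $\mathcal E_K$ this forces $\psi^\top\gamma\ge-Cq\sigma$. Hence

$$\|v\|_1\le Cq\sigma\xi,\qquad\|\gamma-\gamma^*\|_2\le Cq\sigma\xi/\varepsilon\le Cq\varepsilon\xi. \tag{13}$$

*Step 3: the error lies in a thin slab.* For $1\le i\le\kappa$ put $\ell_i(E)=(E\gamma^*)_i-(E\gamma^*)_0$. We claim that (13) implies

$$\max_{i\le\kappa}|\ell_i(E)|\le Cq\varepsilon\sigma\xi^2. \tag{14}$$

If $\gamma_l=0$ for some $l\le\kappa$, then (13) gives $1\le Cq\varepsilon\xi$. The claim then follows from $|\ell_i(E)|\le2\sigma\xi$.

Otherwise (5) gives $(u_i-u_0)^\top v+(E'\gamma)_i-(E'\gamma)_0=0$. By (13),

$$|\ell_i(E')|\le C\varepsilon\|v\|_1+4e_1\|\gamma-\gamma^*\|_2\le Cq\varepsilon\sigma\xi^2.$$

It remains to bound $(E'-E)\gamma^*=\widehat\Gamma^{[1]}_-\gamma^*$. Let $d$ be a unit eigenvector of $\Gamma+E$ with a negative eigenvalue. That eigenvalue is at least $-e_1$, and $\|B_0d\|_2^2\le2d^\top\Gamma d\le2e_1$.

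By (12), $(\kappa+1)d^\top\gamma^*$ is the first coordinate of $B_0d$ minus the sum of its last block. So $|d^\top\gamma^*|\le C\sqrt{e_1}$. Summing over these eigenvectors,

$$\|\widehat\Gamma^{[1]}_-\gamma^*\|_2\le Ce_1^{3/2}\le C\varepsilon\sigma\xi^2,$$

which proves (14).

*Step 4: the probability of the slab.* On $\mathcal E_K$, the vector $\mathrm{vecl}(E)/\sigma$ is conditionally Gaussian. Its mean is bounded and its covariance has eigenvalues in $[1/K,KL^2]$. Its density is thus at most $C\exp(-\xi^2/C)$.

The map $(\ell_1,\dots,\ell_\kappa)$ depends only on $L$ and $\kappa$. It is onto $\mathbb R^\kappa$, as diagonal matrices show. So, in the variable $E/\sigma$, the part of the set (14) with $r\le\xi<r+1$ has volume at most $C(q\varepsilon)^\kappa r^C$. Summing over integers $r\ge1$ bounds the probability by $C(q\varepsilon)^\kappa$. ∎

### A.4 Proofs of Corollaries 1 and 2

Theorem 14 of Hayakawa et al. (2023) gives the following. Suppose that every closed halfspace containing a point of $\mathbb R^L$ has probability at least $\pi>0$. Then the convex hull of $\lceil3L/\pi\rceil$ independent draws contains the point with probability greater than $1-2^{-L}$. Corollary 1(a) follows from this and Theorem 1(a), applied to disjoint blocks of $M_0$ samples.

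For Corollary 1(b), let $\gamma$ satisfy the event in Theorem 1(b). On $\mathcal E_K$,

$$|\widehat\psi^\top(\gamma-\gamma^*)|\le\tau(n^{-1/2}+\sqrt L\,r_n),\qquad|\widehat{\mathrm{se}}(\gamma)-\widehat{\mathrm{se}}(\gamma^*)|\le\tau\sqrt{K/n},$$

and $\widehat{\mathrm{se}}(\gamma^*)\ge(KLn)^{-1/2}$. Take $\tau=c/L^2$ with $c=c(K,\alpha)$ small. Then $I^*\subset I(\gamma,1.01z)$. The samples are conditionally independent, so the claim holds with $c_1=c_0\tau^k$.

In Corollary 2(a) we have $\lambda^{\kappa/2}\ge\lambda_n^{\kappa_0/2}$. The coverage is therefore at least

$$\mathbf P(\theta\in I^*)-\mathbf P(\mathcal E_K^c)-\exp(-c_1M\lambda_n^{\kappa_0/2}).$$

In Corollary 2(b), necessarily $\lambda_n\to0$. Use the model of Theorem 2 with $\lambda_0=\lambda_n$ and $\kappa=\kappa_0$, which does not depend on $K$. Take $q=\max\{1,1.01z\}$. By a union bound, the coverage of $\mathrm{conv}\,\mathrm{CI}$ is at most

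$$\mathbf P(\mathcal E_K^c)+C(K,L,\alpha)M\lambda_n^{\kappa_0/2}.$$

In both cases let $n\to\infty$ and then $K\to\infty$. ∎

### A.5 Proof of Theorem 3

**Part (a).** Let $\widehat b^{(l)}$ be the projection of $(X^{(l)})^\top Y^{(l)}/n$ onto the ball of radius 3. Then

$$\mathbf E\|\widehat b^{(l)}-b^{(l)}\|_2^2\le\{9(L+1)+L\}/n\le19L/n.$$

By Markov's inequality, $\|\widehat B-B\|_F\le20L/\sqrt n$ with probability at least $0.95$. On this event, $\widehat\Gamma=\widehat B^\top\widehat B$ and $\widehat\psi=\widehat B^\top x$ have entrywise errors at most $\eta=120L/\sqrt n$.

For nonempty $S\subset[L]$, consider the polytope

$$\{\gamma\in\Delta^L:\ \mathrm{supp}(\gamma)\subset S,\ \ (\widehat\Gamma\gamma)_l\le(\widehat\Gamma\gamma)_j+2\eta\ \text{ for all } l\in S,\ j\in[L]\}.$$

On the same event, one of these polytopes contains $\gamma^*$, and all their points are $4\eta$-balanced. Take the smallest interval containing $\widehat\psi^\top\gamma$ for all these points, and extend it by $\eta$ on each side. It contains $\theta$ and has length at most $(8A(B,x)+4)\eta$.

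For the second interval, let $\widehat\gamma$ minimize $\gamma^\top\widehat\Gamma\gamma$. It is $2\eta$-balanced. With $d=\widehat\gamma-\gamma^*$ we get $\|Bd\|_2^2\le\widehat\gamma^\top\Gamma d\le2\eta$. So $\widehat\psi^\top\widehat\gamma\pm(\eta+\sqrt{2\eta})$ is honest, and it has the stated length because $n\ge L^2$.

**Part (b).** *Step 1: the model attached to a formula.* Let $\varepsilon$ be a power of two in $[n^{-1/4}/4,\ n^{-1/4}/2]$. Use coordinates

$$v=(y_0,y_1,\dots,y_N,w_1,\dots,w_N,o).$$

Put $b^{(l)}=(1,u_l)$, inserting zero coordinates so that $p=L$ and $o$ comes last. The vectors $u_l$ are specified by the linear forms $u_l^\top v$ below.

| Type of group | Linear forms |
|---|---|
| input | $\pm\varepsilon y_i$ for $0\le i\le N$ |
| box | $y_0\pm y_i$ for $1\le i\le N$ |
| clause | $y_0$ plus the three literals of the clause, where a literal is $y_i$ or $-y_i$ |
| rectifier | $w_i-y_i$ for $1\le i\le N$ |
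| output | $\{o+(N-1)y_0-\sum_{i=1}^N(2w_i-y_i)\}/(3N)$ |

There are $L$ groups, and $\|b^{(l)}\|_2^2\le5$. For $\gamma\in\Delta^L$ write $v=\sum_l\gamma_lu_l$. Then $(\Gamma\gamma)_l=1+u_l^\top v$, and

$$o=\gamma_{\rm out}/(3N),\qquad w_i=\gamma_{{\rm rect},i}-2o. \tag{15}$$

Equal weights on two opposite input groups give $v=0$. Hence $\theta=0$.

*Step 2: an unsatisfiable formula gives $A(B,x)\le2L$.* Let $\gamma$ be $\eta$-balanced, and put $m_1=\min_lu_l^\top v$. The input groups show that $m_1\le0$. Also

$$0\le\|v\|_2^2=\sum_l\gamma_lu_l^\top v\le m_1+\eta.$$

So every form is at least $-\eta$, and every form with positive weight is at most $\eta$.

The box forms give $|y_i|\le y_0+\eta$. Set variable $i$ true exactly when $y_i>0$. Some clause is false under this assignment. Its form shows that $|y_i|$, summed over its three variables, is at most $y_0+\eta$. Hence

$$\sum_{i=1}^N|y_i|\le(N-2)(y_0+\eta).$$

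If $\gamma_{{\rm rect},i}=0$, then $w_i\le0$ by (15). Otherwise $w_i\le y_i+\eta$. In both cases $2w_i-y_i\le|y_i|+2\eta$.

If $o>0$, the output group has positive weight, so

$$o\le3N\eta-(N-1)y_0+(N-2)(y_0+\eta)+2N\eta\le6N\eta,$$

where we used $y_0\ge-\eta$. Since $\psi^\top\gamma=o\ge0$, we conclude that $A(B,x)\le6N\le2L$.

*Step 3: a satisfiable formula gives a nearby model with a large effect.* Let $a\in\{-1,1\}^N$ be a satisfying assignment with $N_-$ negative entries. Put

$$y_0=\frac{\varepsilon}{10N},\qquad y_i=a_iy_0,\qquad o=\frac{y_0}{1+4N_-},\qquad w_i=\begin{cases}y_0,&a_i=1,\\-2o,&a_i=-1.\end{cases}$$

At this point $v$, all box, clause and rectifier forms are nonnegative. The output form vanishes, and so do the rectifier forms with $a_i=1$.

Give the output and rectifier groups the weights dictated by (15), and give the box and clause groups weight zero. These weights are nonnegative and total at most $6Ny_0\le0.6$. They are positive only on forms that vanish at $v$.

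The input groups must supply $y_0-(N-1)o$ in coordinate $y_0$, and $y_i+\gamma_{{\rm rect},i}-o$ in coordinate $y_i$. This vector has $\ell_1$ norm at most $4Ny_0$, so weight $4Ny_0/\varepsilon=0.4$ is enough. Split any remaining weight equally between two opposite input groups. We obtain $\gamma\in\Delta^L$ with $\sum_l\gamma_lu_l=v$, and the sum of $\gamma_lu_l^\top v$ over the input groups equals $\|v\|_2^2$.

Since $\|v\|_2^2\le(2N+2)y_0^2\le1/4$, there is $\omega\in[1/2,1]$ with $\omega=1-\|v\|_2^2/\omega$. Form $B'$ by changing the first coordinate of each input group from $1$ to $1-u_l^\top v/\omega$. The matrix $B'$ is still in the Gaussian model, and $B'\gamma=(\omega,v)$.

The inner product of $(\omega,v)$ with column $l$ of $B'$ is $\omega$ for an input group and $\omega+u_l^\top v$ for any other group. By (5), $(\omega,v)$ is the maximin effect of $B'$. Its last coordinate is

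$$\theta'=o\ge\frac{\varepsilon}{50N^2}\ge\frac{n^{-1/4}}{8L^2}.$$

Moreover,

$$\|B'-B\|_F\le2\varepsilon y_0\sqrt{2N+2}\le\varepsilon^2/5\le1/(20\sqrt n).$$

The Kullback–Leibler divergence between the two data distributions is $n\|B'-B\|_F^2/2$. By Pinsker's inequality, their total variation distance is at most $0.025$. Under $B$, an honest interval thus contains both $0$ and $\theta'$ with probability at least $0.875$.

*Step 4: the algorithm.* Given a formula, construct $B$ and simulate the rounded data. This can be done in polynomial time with total variation error at most $0.01$. Run the procedure, and answer "unsatisfiable" if the length is less than $n^{-1/4}/(8L^2)$. By Steps 2 and 3, the answer is correct with probability at least $0.65$. ∎

### A.6 Proof of Theorem 4

*Coverage.* Condition on $\widetilde\gamma$ and put $d=\gamma^*-\widetilde\gamma$. If $d=0$, then $\gamma^*$ lies in every $\mathcal C^{[m]}$, so assume $d\ne0$. Optimality gives $\gamma^{*\top}\Gamma d\le0$. Suppose that for some $m$,

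$$\gamma^{*\top}(\widehat\Gamma-\Gamma)d\le\gamma^{*\top}\Xi^{[m]}d. \tag{16}$$

Then $d^\top\widehat\Gamma^{[m]}d+\widetilde\gamma^\top\widehat\Gamma^{[m]}d=\gamma^{*\top}\widehat\Gamma^{[m]}d\le0$. Since $\|d\|_2^2\le2$, it follows that $\gamma^*\in\mathcal C^{[m]}$. Because $\widehat{\mathrm{se}}(\gamma^*)\le\sum_l\gamma_l^*\widehat v_l^{1/2}$, we get $I^*\subset\mathrm{CI}^{\rm set}$.

The variables $\gamma^{*\top}\Xi^{[m]}d/s(\gamma^*,d)$ are independent standard normals, independent of the data. Let $Z$ be their maximum. By conditioning on $Z$, the probability that (16) fails for all $m$ is at most

$$\mathbf P(Z<1)+\mathbf E[1-\Phi(Z)]+\zeta_n=\Phi(1)^M+\frac1{M+1}+\zeta_n.$$

*Length.* Let $\gamma\in\mathcal C^{[m]}$, $d=\gamma-\widetilde\gamma$ and $\mu=\lambda_{\min}(\Gamma)$. The definition of $\mathcal C^{[m]}$ gives

$$\gamma^\top\widehat\Gamma^{[m]}d\le2\|\widehat\Gamma^{[m]}_-\|_2\le2(\bar e-\mu)_+.$$

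Optimality of $\widetilde\gamma$ gives $\widetilde\gamma^\top\widetilde\Gamma_+d\ge0$, and $\|\widetilde\Gamma_+-\Gamma\|_2\le2\bar e$. Subtracting,

$$d^\top\Gamma d\le3\bar e\|d\|_2+2(\bar e-\mu)_+.$$

If $\mu\ge\bar e$, this yields $d^\top\Gamma d\le9\bar e^2/\mu$. In every case it yields $d^\top\Gamma d\le7\bar e$. Hence $d^\top\Gamma d\le9\bar e^2/\max\{\mu,\bar e\}$.

By (B1), $|\psi^\top d|\le(Kd^\top\Gamma d)^{1/2}$. On $\mathcal E_K$, the points $\widehat\psi^\top\gamma\pm z\sum_l\gamma_l\widehat v_l^{1/2}$ lie within $r_n+z\sqrt{K/n}$ of $\psi^\top\gamma$. All of them are therefore within half the stated length of $\psi^\top\widetilde\gamma$. ∎
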